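# From Complete to Overcomplete Identifiability: A Transfer Principle for Volume Minimization with Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Volume minimization identifies many structured factorizations $X=AS$ when $A$ has full column rank. We prove a general theorem that carries a stable form of such guarantees over to wide $m\times k$ dictionaries. The coefficient matrix $S$ is deterministic and its constraint set is arbitrary. The hypothesis on $S$ concerns only the complete problem and is summarized by two numbers, $\gamma$ and $\lambda$.

Let the columns of $A$ be independent centered Gaussian vectors with any common nonsingular covariance. With high probability, $A$ is then the unique dictionary of minimum volume, up to symmetry, among exact factorizations with leverage scores at most $\mu m/k$. This holds when $m$ exceeds $\mu(1+\lambda)^2/\gamma^2$ by logarithmic factors and $k\ge Cm(\lambda+\log k)$.

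For random ternary codes with $s$ nonzeros per column on average and a known $\ell_1$ budget, the lower condition becomes $m\gtrsim\mu s$ up to logarithms, and we show that this is optimal. The theorem also applies to real-valued codes in the $\ell_1$ ball or the simplex, under a deterministic weak-overlap condition.

## 1 Introduction

Many unsupervised models write data as $X=AS$, where $A\in\mathbb R^{m\times k}$ is a dictionary and $S\in\mathbb R^{k\times n}$ lies in a known set $\mathcal C$. The set may encode sparsity, boundedness, nonnegativity or a sum-to-one constraint. For $k\le m$, one principle identifies the factors in all these settings: choose the feasible dictionary of least volume.

The complete theory starts from the fact that any competing coefficient matrix has the form $WS$, which reduces the problem to maximizing $|\det W|$. This fails when $k>m$. A competitor may re-encode every sample separately, and its codes need not depend linearly on $S$. We ask when the complete theory nevertheless decides the overcomplete problem.

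### 1.1 Prior work on identifiability

**Definition 1 (Identifiability).** Let $\mathcal G$ be a group of orthogonal $k\times k$ matrices. A criterion identifies $(A,S)$ if $(A,S)$ is optimal and every optimal pair equals $(Ag^\top,gS)$ for some $g\in\mathcal G$.

In the complete case, sufficient scattering conditions on $S$ give identifiability for the simplex (Fu et al., 2015; Lin et al., 2015), for other polytopes (Tatli & Erdogan, 2021) and for dictionary learning (Hu & Huang, 2023). Barbarino et al. (2025) prove robustness to noise for the simplex under a stronger condition.

Results for $k>m$ are mostly tied to a single model. Geng & Wright (2014) establish local correctness of $\ell_1$ dictionary learning. Abdolali & Gillis (2021) identify a polytope from samples on its facets. Leplat et al. (2019) observe experimentally that minimum-volume nonnegative factorization can succeed with a rank-deficient basis. Domanov & De Lathauwer (2016) study generic uniqueness for parametric sources by algebraic methods. When $A$ is known and Gaussian, there is a general theory of recovery (Chandrasekaran et al., 2012).

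Our starting point is Sun & Huang (2025). They use $\det AA^\top$ as the volume of a wide dictionary, and show that the optimal weights in their $\ell_1$ penalty are the square roots of its leverage scores. They seek a scattering condition on $S$ alone, and suggest that the approach bears on matrix factorization in general. Section 2.1 shows that their condition holds only when each sample uses at most one atom, so a different condition is needed.

### 1.2 This paper

We study

$$
\underset{B,Z}{\text{minimize}}\ \log\det BB^\top\quad\text{subject to}\quad X=BZ,\quad Z\in\mathcal C,\quad \big[B^\top(BB^\top)^{-1}B\big]_{jj}\le\frac{\mu m}{k}\ \ \forall j, \tag{1}
$$

where $B\in\mathbb R^{m\times k}$ and $2\le\mu\le k/m$. The leverage scores average $m/k$ and never exceed $1$. Thus $\mu=k/m$ gives plain volume minimization, while $\mu=2$ asks for nearly equal scores. All results are noiseless and assume a Gaussian dictionary.

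1. **A transfer theorem.** If the complete problem identifies $S$ stably, then (1) identifies the overcomplete factorization exactly, for $m$ in an explicit range (Theorem 1). The set $\mathcal C$ need not be convex, and $S$ need not be random. We know of no earlier theorem of this kind.
2. **An optimal threshold.** For sparse ternary codes with a known $\ell_1$ budget and $m\le ck/\log k$, the threshold is $m\approx\mu s$ up to logarithms (Theorems 2 and 4). Plain volume minimization needs $m\approx\sqrt{ks}$. With $\mu=2$ it is enough that $m\approx s$, as when the dictionary is known.
3. **Real-valued codes.** A deterministic weak-overlap condition implies our hypothesis for the $\ell_1$ ball and the simplex (Theorem 3). For random codes with bounded weights, this covers $\mu s^4\lesssim m\lesssim k/s$ up to logarithms.

## 2 Identifiability Analysis

We write $|\cdot|$ for the Euclidean norm. The operator, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$. The projector onto the row space of $Z$ is $P_Z$, and $P_Z^\perp=I-P_Z$. The letters $c,C$ denote positive absolute constants.

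### 2.1 Strong scattering forces disjoint supports

Let $\widetilde S$ be $S$ with rows scaled to unit $\ell_1$ norm. Sun & Huang require $\{\widetilde S\theta:\|\theta\|_\infty\le1\}$ to contain every vector $\operatorname{Diag}(|q_1|,\dots,|q_k|)^\dagger Qy$. Here $Q\in\mathbb R^{k\times m}$ has orthonormal columns and rows $q_i$, and $|y|=1$.

**Lemma 1.** *If $m<k$, this requirement forces the rows of $S$ to have pairwise disjoint supports.*

*Proof.* Let rows $i$ and $l$ of $Q$ be $e_1/\sqrt2$ and $\pm e_1/\sqrt2$, let $m-1$ other rows be $e_2,\dots,e_m$, and let the rest vanish. With $y=e_1$ we obtain the vectors $e_i\pm e_l$. If $\widetilde S\theta=e_i\pm e_l$, then $\theta$ equals the sign of row $i$ on its support, and $\pm$ the sign of row $l$ on its support. At a common support point, the two choices of sign contradict each other. ∎

In particular, their Theorem 2 cannot hold as stated for $m<k$ and two or more nonzeros per column.

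### 2.2 The transfer theorem

Fix a set $\mathcal E$ of $p$ rank-one matrices $vu^\top$, with $|v|=1$ and $|u|\le1$, that spans $\mathbb R^{k\times n}$. Define

$$\|D\|_{\mathcal E}=\min\Big\{\sum_E|c_E|:\ D=\sum_{E\in\mathcal E}c_EE\Big\}.$$

Let $\mathcal V$ be the set of left factors $\pm v$, and let $\mathcal G$ be a group of orthogonal matrices preserving $\mathcal V$. We read the last constraint of (1) as

$$v^\top B^\top(BB^\top)^{-1}Bv\le\mu m/k\qquad\text{for all }v\in\mathcal V.$$

In our applications $\mathcal V=\{\pm e_j\}$, so this is exactly (1), and $\mathcal G$ consists of the signed permutations.

We compare a candidate $Z$ with $S$ through two quantities:

$$
\operatorname{vol}(W)=\sum_{i=1}^k\log\max\{\sigma_i(W),\tfrac13\},\qquad
\operatorname{tilt}(Z)=\big\|(I+ZZ^\top)^{-1/2}ZP_S^\perp\big\|_* .
$$

The first is $\log|\det W|$ with small singular values floored. The second measures how far $Z$ leaves the row space of $S$, with each direction contributing at most $1$.

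**Assumption 1 ($(\gamma,\lambda)$-stably scattered).** We have $S\in\mathcal C$, $\sigma_k(S)\ge1/2$, $0<\gamma\le1$ and $\lambda\ge0$. For every $Z\in\mathcal C$ there is $g\in\mathcal G$ with

$$
\operatorname{vol}(ZS^\dagger)\le\lambda\operatorname{tilt}(Z)-\gamma\|g^\top Z-S\|_{\mathcal E}. \tag{2}
$$

The bound on $\sigma_k(S)$ only fixes a scale. For $Z=WS$, inequality (2) says that the complete problem has a sharp optimum at the truth. The tilt term says that leaving the row space gains volume at a bounded rate. Neither $A$ nor $m$ appears.

**Assumption 2 (Gaussian dictionary).** $A=G\Gamma$, where $G$ is invertible and $\Gamma\in\mathbb R^{m\times k}$ has independent $\mathcal N(0,1)$ entries, independent of $S$.

Since $G$ is arbitrary, the atoms may be arbitrarily coherent.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and*

$$
C\mu\,\frac{(1+\lambda)^2}{\gamma^2}\,\log p\,\log^4k\ \le\ m\ \le\ \frac{ck}{\lambda+\log k}. \tag{3}
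$$

*With probability at least $1-C/p$, the pair $(A,S)$ is feasible for (1), and every feasible $(B,Z)$ satisfies, for some $g\in\mathcal G$,*

$$
\log\frac{\det BB^\top}{\det AA^\top}\ \ge\ c\min\Big\{m,\ \frac mk\,\gamma\|g^\top Z-S\|_{\mathcal E}\Big\}. \tag{4}
$$

*In particular, (1) identifies $(A,S)$.*

*Proof sketch.* We replace $Z-S$ by a random sum of few elements of $\mathcal E$. This is Maurey's empirical method (Pisier, 1981), used in compressed sensing by Rudelson & Vershynin (2008). The leverage bound stops $B$ from amplifying the sampling error, and the sampled matrices are few enough for a union bound. Two facts follow.

First, the columns of $SP_Z^\perp$ lie in the kernel of $A$. A Gaussian kernel cannot nearly contain the large singular directions of any sampled candidate, so the tilt is small.

Second, $A(ZS^\dagger)^{-1}$ changes volume at about $m/k$ times the complete rate. We prove this through a quadratic inequality in which the first-order sampling error averages to zero.

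Both estimates are linear in $\|Z-S\|_{\mathcal E}$ at every scale, which is why recovery is exact. Appendix A gives the full proof.

### 2.3 Sample complexity analysis

We verify Assumption 1 for two families. Throughout, $q=ns/k$, and $T_i$ is the support of row $i$.

**Assumption 3 (Ternary model).** We have $\log^2k\le s\le k/\log^{24}k$ and $n=\lceil k\log^{24}k\rceil$. The entries of $S$ are independent and equal $+1$ or $-1$ with probability $s/(2k)$ each, and $0$ otherwise. The constraint set is $\mathcal C=\{Z:|Z_{jt}|\le1,\ \|Z\|_1\le\|S\|_1\}$.

**Theorem 2.** *Under Assumptions 2 and 3, if $C\mu s\log^{45}k\le m\le ck/\log k$, then (1) identifies $(A,S)$ with probability $1-O(1/k)$.*

The proof is in Appendix B. We have not optimized the logarithms.

**Assumption 4 (Weak overlap).** For some $\beta\ge1$ and a sufficiently large absolute constant $C_1$:

1. Each column of $S$ has $\ell_1$ norm $s$ and at most $s$ nonzeros, each of magnitude at most $\beta$.
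2. $|T_i|\le2q$, and $|T_i\cap T_l|\le\omega q$ for $i\ne l$, where $\omega=(2\beta)^{-C_1}s^{-2}$.
3. $SS^\top\succeq(q/2)I$.
4. Whenever $\|y-\mathbf 1\|_\infty\le q^{-1/2}$, some $\pi\in[1/2,2]^n$ satisfies $\sum_t|S_{it}|\pi_t=qy_i$ for all $i$.

**Theorem 3.** *Suppose Assumption 4 holds. Let $\mathcal C$ contain $S$ and consist of matrices whose columns have $\ell_1$ norm at most $s$. After dividing $S$ and $\mathcal C$ by $\sqrt q$, Assumption 1 holds with $p=kn+k$, $\gamma=c/\sqrt{\beta q}$ and $\lambda=(2\beta)^Cs$.*

This covers the scaled $\ell_1$ ball and, for $S\ge0$, the scaled simplex.

**Corollary 1.** *Let the columns of $S$ be i.i.d. Each places $s$ random positive weights, with sum $s$ and maximum at most $\beta$, at uniformly random distinct positions. The signs are either all positive or independent and symmetric. Take $\mathcal C$ as in Theorem 3 and $n=\lceil(2\beta)^{C_2}ks\log k\rceil$, where $C_2$ is a large absolute constant. Under Assumption 2, if*

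$$\mu s^4(2\beta\log k)^C\le m\le\frac{k}{s(2\beta\log k)^{C}},$$

*then (1) identifies $(A,S)$ with probability $1-O(1/k)$.*

Both results are proved in Appendix C.

## 3 Sharpness

The ternary model has $\lambda=0$ and $\gamma^{-2}\approx s$ up to logarithms. The next result therefore shows that the factor $\mu/\gamma^2$ in (3) is optimal up to logarithms.

**Theorem 4.** *Under Assumptions 2 and 3, if $C\log k\le m\le c\min\{\mu s,k\}$, then with probability $1-O(1/k)$ some feasible dictionary has smaller volume than $A$.*

*Proof.* We may take $A=\Gamma$. With the stated probability:

- $AA^\top\succeq(k/4)I$ and $\|S\|_1\ge ns/2$;
- every entry of $X$ has magnitude at most $C\sqrt{s\log k}$;
- every column of $X$ has $\ell_1$ norm at most $3m\sqrt s$.

Put $b=\lceil k/(\mu m)\rceil$, so that $mb\le2k/\mu\le k$. Let $B=R\,[I_m,\dots,I_m,0]$ with $b$ identity blocks. Let $Z$ stack $b$ copies of $X/(Rb)$ above a zero block. Then $BZ=X$, and the leverage scores are at most $1/b\le\mu m/k$.

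For $R=C(m/\sqrt s+\sqrt{s\log k}/b)$ we have $Z\in\mathcal C$. Finally, $BB^\top=R^2b\,I$ and

$$R^2b\le C\Big(\frac{mk}{\mu s}+s\log k\Big)<\frac k4 .\qquad∎$$

## 4 Conclusion

For Gaussian dictionaries in the range (3), overcomplete identifiability follows from a stability inequality for the complete problem. The leverage bound determines how much overcompleteness is possible.

Our results concern global optima of (1). They give no algorithm and do not analyze the penalized objective of Sun & Huang. They leave open noisy data, the range of $m$ close to $k$, and the correct power of $s$ in Corollary 1.

## A Proof of Theorem 1

Write $L=\log k$. The appendices use the following standard facts.

- **(F1)** An $a\times b$ standard Gaussian matrix $H$ has $\mathbb E\|H\|\le\sqrt a+\sqrt b$, and $\mathbb E\sigma_a(H)\ge\sqrt b-\sqrt a$ if $a\le b$. Each tail of a 1-Lipschitz function of $H$ about its mean is at most $e^{-u^2/2}$ (Vershynin, 2018).
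- **(F2)** Let $Q$ be uniform among $k\times m$ matrices with orthonormal columns, where $m<k$. A 1-Lipschitz function of $Q$ deviates from its mean by $u$ with probability at most $2e^{-cku^2}$ (Meckes, 2019). Consequently, a quadratic form in $\operatorname{vec}Q$ with matrix $M$ is within $C(\|M\|_F\sqrt u+\|M\|u)/k$ of its mean, with probability at least $1-2e^{-u}$ (Adamczak, 2015).
- **(F3)** Let $Y$ be a supremum of sums of independent centered terms bounded by $b$, with each sum having variance at most $\sigma^2$. Then $Y\le2\mathbb EY+C\sigma\sqrt u+Cbu$ with probability at least $1-e^{-u}$ (Klein & Rio, 2005).
- **(F4)** Let $\Sigma$ be a sum of independent $k\times k$ matrices between $0$ and $RI$. For $0<\eta<1$, its spectrum lies in $[(1-\eta)\lambda_{\min}(\mathbb E\Sigma),(1+\eta)\|\mathbb E\Sigma\|]$, except with probability $2k\exp(-\eta^2\lambda_{\min}(\mathbb E\Sigma)/(3R))$ (Tropp, 2012).

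**Normalization.** Multiplying $X$ and $B$ on the left by an invertible matrix changes neither feasibility nor (4). We may therefore take $A=Q^\top$, where $Q=\Gamma^\top(\Gamma\Gamma^\top)^{-1/2}$ is uniform. By (F2) and a union bound, $|Q^\top v|^2\le2m/k$ for all $v\in\mathcal V$, except with probability $C/p$. So $(A,S)$ is feasible.

Take a feasible $(B,Z)$ and $g$ from (2), and replace the pair by $(Bg,g^\top Z)$. This preserves volume, leverage, vol and tilt. Put

$$
D=Z-S,\quad d=\|D\|_{\mathcal E},\quad W=I+DS^\dagger,\quad T=BB^\top,\quad \xi=\log\det T,\quad U=T^{-1/2}B .
$$

Then $BW=Q^\top$, $\|D\|_F\le d$, and $|Uv|^2\le\mu m/k$ on $\mathcal V$. If $d=0$ then $B=A$, and if $\xi>m$ then (4) holds. So assume $d>0$ and $\xi\le m$.

Since $\operatorname{tilt}\le k$ and $\operatorname{vol}\ge-2k$, (2) and (3) give $d\le(\lambda+2)k/\gamma\le k^{3/2}$. Hence $\|W\|\le k^2$, and $BW=Q^\top$ gives $T\succeq k^{-4}I$.

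Let $j$ count the eigenvalues of $T$ above $50$, and put $r=m-j$. From $m\ge\xi\ge2j-4rL$ we get

$$r\ge m/(5L). \tag{5}$$

**Sampling.** Write $D=\sum_ac_aE_a$ with $E_a\in\pm\mathcal E$, $c_a\ge0$ and $\sum_ac_a=d$. For $h>0$, let $\widetilde D=h\sum_aN_aE_a$, where the $N_a$ are independent Poisson variables with means $c_a/h$. With $N=\sum_aN_a$,

$$
\mathbb E\widetilde D=D,\quad \mathbb EN=\frac dh,\quad \mathbb E\|\widetilde D-D\|_F^2\le hd,\quad \mathbb E\|U(\widetilde D-D)\|_F^2\le hd\,\frac{\mu m}k. \tag{6}
$$

Given $h$ and $N$, the matrix $\widetilde D$ belongs to a list of at most $(2p)^N$ matrices that does not depend on $A$, $B$ or $Z$. The next two lemmas each hold with probability at least $1-C/p$, simultaneously for all pairs $(B,Z)$ as above.

**Lemma 2.** $\operatorname{tilt}(Z)\le Cj+CL^2\sqrt{\mu\log p/m}\;d$.

*Proof.* *Step 1: a small-ball bound.* Fix integers $r\le m$ and $\rho\ge\max\{1,121(m-r)\}$. For an $m\times\rho$ Gaussian matrix $H$, let $f(H)=\min_\Pi\|\Pi H\|_F$, where $\Pi$ ranges over $r\times m$ matrices with orthonormal rows. This function is 1-Lipschitz.

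If $\rho\ge4m$, use $f\ge\sqrt r\,\sigma_m(H)$. Otherwise use $f\ge\|H\|_F-\sqrt{m-r}\,\|H\|$ and $\mathbb E\|H\|_F\ge\sqrt{2m\rho/\pi}$. In both cases (F1) gives $\mathbb Ef\ge\sqrt{r\rho}/2$. Thus $f\ge\sqrt{r\rho}/4$, except with probability $e^{-r\rho/32}$.

Apply this to $\Gamma$ times the top $\rho$ left singular vectors of a fixed $k\times n$ matrix $E$. On the further event $\|\Gamma\|\le3\sqrt k$, we get

$$
\|\Pi Q^\top E\|_F\ge\tfrac1{12}\sqrt{r\rho/k}\;\sigma_\rho(E)\quad\text{for all }\Pi. \tag{7}
$$

Let $N_\rho=\lfloor r\rho/(200\log p)\rfloor$. Let $\widetilde D$ range over $h$ times the sums of at most $N_\rho$ elements of $\pm\mathcal E$, where $h\in[k^{-4},k^3]$ is a power of two. There are at most $CLe^{r\rho/100}$ such matrices.

By (3) and a union bound, (7) holds for all $r\ge m/(5L)$, all admissible $\rho\le k$, and all the matrices $E=SP^\perp_{S+\widetilde D}$ and $E=\widetilde DP_S^\perp$. For the second family it holds for every $h>0$, by homogeneity.

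*Step 2: two properties of the tilt.* Put $F(Z)=(I+ZZ^\top)^{-1/2}ZP_S^\perp$. This map is 1-Lipschitz in Frobenius norm, as one sees by applying $x/\sqrt{1+x^2}$ to the symmetric dilation of $Z$. Moreover,

$$
\sigma_i(F(Z))\le\sigma_i(P_ZP_S^\perp)\le\sigma_i(P_SP_Z^\perp)\le2\sigma_i(SP_Z^\perp). \tag{8}
$$

For the middle inequality, enlarge the row space of $Z$ to dimension $k$ and use the symmetry of principal angles.

*Step 3: one singular value.* Fix $\rho$ with $\max\{1,121j\}\le\rho\le k$. Choose a power of two $h\in[8d/N_\rho,16d/N_\rho)$, and put $a=8d/\sqrt{N_\rho}$. By (6) and Markov's inequality, some realization satisfies

$$
N\le N_\rho,\qquad\|\widetilde D-D\|_F\le a,\qquad\|U(\widetilde D-D)\|_F\le a\sqrt{\mu m/k}.
$$

Suppose $d\ge k^{-2}$, so that $h\in[k^{-4},k^3]$. Put $\widetilde Z=S+\widetilde D$. Feasibility gives

$$Q^\top SP^\perp_{\widetilde Z}=B(D-\widetilde D)P^\perp_{\widetilde Z}.$$

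Let the rows of $\Pi$ be eigenvectors for the $r$ smallest eigenvalues of $T$. Then $\|\Pi T^{1/2}\|\le\sqrt{50}$, so (7) gives $\sigma_\rho(SP^\perp_{\widetilde Z})\le Ca\sqrt{\mu m/(r\rho)}$. By Step 2, Weyl's inequality and (5),

$$
\sigma_{2\rho-1}(F(Z))\le Ca\sqrt{\frac{\mu m}{r\rho}}+\frac a{\sqrt\rho}\le\frac{CL\,d}{\rho}\sqrt{\frac{\mu\log p}m}. \tag{9}
$$

Now suppose $d<k^{-2}$. Then $B=Q^\top W^{-1}$, $\|B-Q^\top\|\le4d$ and $j=0$. Since $BDP_S^\perp=0$,

$$
Q^\top\widetilde DP_S^\perp=B(\widetilde D-D)P_S^\perp+(Q^\top-B)\widetilde DP_S^\perp .
$$

Its Frobenius norm is at most $2a\sqrt{\mu m/k}+4d(d+a)$. Because $a\ge8d/k$, this is at most $Ca\sqrt{\mu m/k}$. Apply (7) to $\widetilde DP_S^\perp$ and use $\sigma_i(F(Z))\le\sigma_i(DP_S^\perp)$. This gives (9) again.

Finally, bound the first $242j$ singular values of $F(Z)$ by $1$ and sum (9) over the rest. ∎

Put $t=\gamma d$, and let $\varepsilon$ be a small absolute constant. The constants in the next lemma do not depend on $\varepsilon$, and those in (3) are chosen after $\varepsilon$.

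**Lemma 3.** *There are numbers $V\ge0$ and $\theta\le5$, depending on $(B,Z)$, with*

$$k\theta\ge-2\operatorname{vol}(W)+cV-C\varepsilon t, \tag{10}$$

*such that, if $\theta\ge-1/2$,*

$$\xi\ge2j+m\log(1+\theta)-C\varepsilon\frac mk(V+t). \tag{11}$$

*Proof.* Define

$$\varphi(x)=\frac{25/16}{x+1/4}-\frac54,\qquad\Phi(W)=\varphi(W^\top W),$$

so that $\|\Phi(W)\|\le5$. Sample with the fixed step $h=\varepsilon\gamma/\mu$, and put

$$\widetilde W=I+\widetilde DS^\dagger,\quad\bar\Phi=\mathbb E\Phi(\widetilde W),\quad\theta=\operatorname{tr}\bar\Phi/k,\quad V=\mathbb E\|\Phi(\widetilde W)\|_F^2 .$$

These expectations are over the sampling only.

*Step 1: proof of (10).* The function $\psi(x)=\varphi(x)+\log\max\{x,1/9\}$ decreases on $[0,1/9]$. For $x>1/9$,

$$\psi'(x)=\frac{(x-1)(x-1/16)}{x(x+1/4)^2}.$$

So $\psi$ has a unique minimum $\psi(1)=0$, which is nondegenerate. As $\varphi$ is bounded and $\varphi(1)=0$, we get $\psi\ge c\varphi^2$. Hence

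$$\operatorname{tr}\Phi(W)\ge-2\operatorname{vol}(W)+c\|\Phi(W)\|_F^2 .$$

With $R=(W^\top W+I/4)^{-1}$, the matrices $R$, $WR$ and $WRW^\top$ are uniformly bounded. Differentiating $R$ shows that $\Phi$ is $C$-Lipschitz and that $\operatorname{tr}\Phi$ has Hessian bounded by $C$, both in Frobenius norm. By (6),

$$k\theta\ge\operatorname{tr}\Phi(W)-Chd,\qquad V\le2\|\Phi(W)\|_F^2+Chd .$$

Since $hd\le\varepsilon t$, this proves (10).

*Step 2: a matrix inequality.* For any vectors $x,y$, put $e=x-\widetilde W^\top y$. Then

$$
|y|^2+2\langle x,e\rangle+4|e|^2=|y|^2+4\big|\tfrac54x-\widetilde W^\top y\big|^2-\tfrac14|x|^2\ge|x|^2+x^\top\Phi(\widetilde W)x,
$$

where the inequality follows by minimizing over $y$. Take $x=Qz$ and $y=B^\top z$. Then $e=(W-\widetilde W)^\top B^\top z$ has mean zero. Averaging over the sampling gives

$$
T':=T+4B\,\mathbb E\big[(\widetilde W-W)(\widetilde W-W)^\top\big]B^\top\succeq I+Q^\top\bar\Phi Q .
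$$

By (6), $\log\det T'\le\xi+16\varepsilon(m/k)t$.

Let $x_1\ge\dots\ge x_m$ be the eigenvalues of $Q^\top\bar\Phi Q$, and put $\ell(x)=\log\max\{1+x,k^{-4}\}$. We have $T'\succeq T\succeq k^{-4}I$. Also, $j$ eigenvalues of $T'$ exceed $50>6e^2$, while $1+x_i\le6$. Monotonicity of eigenvalues gives

$$\xi+16\varepsilon\frac mkt\ge2j+\sum_i\ell(x_i). \tag{12}$$

*Step 3: concentration.* Fix a symmetric $\Psi$ with $\|\Psi\|\le5$, and let $\Psi_0$ be its traceless part. For two columns $q_1,q_2$ of $Q$, both $\mathbb E(q_1^\top\Psi_0q_1)^2$ and $\mathbb E(q_1^\top\Psi_0q_2)^2$ are at most $2\|\Psi\|_F^2/k^2$. The function $\|Q^\top\Psi_0Q\|_F$ is $C$-Lipschitz. By (F2), with probability at least $1-Ce^{-u}$,

$$
|\operatorname{tr}Q^\top\Psi_0Q|\le\frac Ck\big(\|\Psi\|_F\sqrt{mu}+u\big),\qquad
\|Q^\top\Psi_0Q\|_F^2\le C\frac{m^2}{k^2}\|\Psi\|_F^2+\frac{Cu}k .
$$

Take a union bound over $N\ge1$ and the possible values of $\Psi=\Phi(\widetilde W)$, with $u=4N\log p$. When $N=0$ we have $\Psi=0$, and both bounds hold with $u=0$.

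Now average over the sampling, using the Jensen and Cauchy–Schwarz inequalities. By (3), $L\,\mathbb Eu\le\varepsilon^2mt$ and $mL\le\varepsilon k$. Therefore

$$\Big|\sum_i(x_i-\theta)\Big|+L\sum_i(x_i-\theta)^2\le C\varepsilon\frac mk(V+t). \tag{13}$$

For $\theta\in[-1/2,5]$ and every real $x$,

$$\ell(x)\ge\log(1+\theta)+\frac{x-\theta}{1+\theta}-CL(x-\theta)^2 .$$

This follows from Taylor's theorem if $|x-\theta|\le1/4$, and from $\ell\ge-4L$ otherwise. Combining it with (12) and (13) proves (11). ∎

**Proof of Theorem 1.** Lemma 2 and (3) give $\lambda\operatorname{tilt}(Z)\le C\lambda j+t/2$. By (2) and (10), for small $\varepsilon$,

$$k\theta\ge c(V+t)-C\lambda j .$$

Since $j\le m$ and $\lambda m/k$ is small, $\theta\ge-1/2$. On $[-1/2,5]$ we have $\log(1+\theta)\ge\min\{\theta/3,2\theta\}$, and the right side is increasing and superadditive. So (11) gives

$$
\xi\ge\Big(2-\frac{C\lambda m}k\Big)j+(c-C\varepsilon)\frac mk(V+t)\ge c\,\frac mk\,t .
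$$

This is (4). If $\det BB^\top\le\det AA^\top$, it forces $Z=gS$. Then $BgS=AS$, so $Bg=A$. ∎

## B Proof of Theorem 2

Divide $S$ and $\mathcal C$ by $\sqrt q$, and call a vector *ternary* if its entries lie in $\{0,\pm1\}/\sqrt q$. Let $s_i$ be row $i$ of $S$. Put $\Sigma=SS^\top$ and $\eta=L^{-11}$, and take $k$ large. With probability $1-O(1/k)$, the following hold.

**(a)** Every column has at most $2s$ nonzeros, $|T_i|\ge3q/4$, $|T_i\cap T_l|\le\eta q$ for $i\neq l$, and $\|\Sigma-I\|\le\eta$. These follow from Chernoff bounds and from (F4), applied after conditioning on the bound for the columns.

**(b)** Every entry of $\Sigma^{-1}S-S$ has magnitude at most $C\eta\sqrt{L/q}$. Indeed, for a column $x$ of $S$, put $\Sigma'=\Sigma-xx^\top$. Then $\Sigma^{-1}x=\Sigma'^{-1}x/(1+x^\top\Sigma'^{-1}x)$, with $|x|^2\le\eta$ and $\|\Sigma'-I\|\le2\eta$. The signs of $x$ are independent of $\Sigma'$, so Hoeffding's inequality bounds each entry of $(\Sigma'^{-1}-I)x$.

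**(c)** Let $c_0$ be a small absolute constant, and let $a\in\{1,c_0L^{-5}\}$. For all $y\in\{0,\pm1,\pm2\}^n/\sqrt q$ with $|y|\le3$,

$$\sup_{|w|\le1,\ \|w\|_\infty\le a}\langle w,Sy\rangle\le\eta|y|+CaL|y|^2. \tag{14}$$

For fixed $y$, apply (F3) to the independent entries of $S$. The mean is at most $\sqrt{k/n}\,|y|$, the variance at most $|y|^2/n$, and the terms at most $2a/q$. If $y$ has $l$ nonzeros, then $l\le q|y|^2$. Take $u=4lL$ and a union bound over the at most $(4n)^l$ such vectors.

**Lemma 4.** *For every unit vector $o$ and every ternary $z$, we have $\min_{i,\pm}|o\mp e_i|\le CL^4|z-S^\top o|$.*

*Proof.* Put $d=|z-S^\top o|$. We may assume $d\le c_0L^{-4}$, so $|z|\le2$. Let $J=\{i:|o_i|>c_0L^{-5}\}$, and write $o=o_J+o'$. By (a) and (14),

$$|o'|^2\le\langle o',Sz\rangle+\eta+2d\le\kappa^2,\qquad\kappa:=C\sqrt{c_0}\,L^{-2}.$$

Hence $|z-S^\top o_J|\le3\kappa$.

Since $|J|\eta\le1/4$, each $T_i$ with $i\in J$ has at least $q/2$ positions outside the other supports indexed by $J$. It follows that

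$$\sum_{i\in J}\operatorname{dist}(o_i,\{0,\pm1\})^2\le18\kappa^2 .$$

As $|o_J|^2\ge1-\kappa^2$, some $i$ has $|o_i|\ge1-5\kappa$. With the appropriate sign, $x=o\mp e_i$ satisfies $|x|^2\le10\kappa$.

Put $y=z\mp s_i$. Then $|y-S^\top x|=d$ and $|y|\le Cc_0^{1/4}/L$. For small $c_0$, (14) with $a=1$ gives $|Sy|\le|y|/4$. Thus $|y|^2\le\langle Sy,x\rangle+d|y|$ implies $|y|\le|x|/4+d$. Finally, $|x|/2\le|S^\top x|\le|y|+d$, so $|x|\le8d$. ∎

Take $Z\in\mathcal C$. Put $W=ZS^\dagger$ and $F=Z-WS$, and let $O$ be an orthogonal polar factor of $W$. Define

$$\Delta=\big(\|S\|_F^2-\|Z\|_F^2\big)+\|F\|_F^2+\|W-O\|_F^2 .$$

Round $Z$ entrywise to a ternary matrix $Z^\circ$. For $|x|\le1$ we have $\operatorname{dist}(x,\{0,\pm1\})\le2(|x|-x^2)$. Together with the $\ell_1$ budget, this gives

$$\|Z-Z^\circ\|_F^2\le\frac{\|Z-Z^\circ\|_1}{\sqrt q}\le2\big(\|S\|_F^2-\|Z\|_F^2\big).$$

Therefore $\|Z^\circ-OS\|_F^2\le C\Delta$.

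Apply Lemma 4 to each row of $O$. Among the rows assigned to the same axis, all but at most one have squared distance at least $1/2$ from both of its unit vectors, by orthogonality. Reassign those rows to unused axes. This gives a signed permutation $g$ with $\|O-g\|_F^2\le CL^8\Delta$.

For ternary matrices, $\|Z^\circ-gS\|_1/\sqrt q\le\|Z^\circ-gS\|_F^2$. Hence

$$t:=\|g^\top Z-S\|_1/\sqrt q\le CL^8\Delta. \tag{15}$$

Replace $Z$ by $g^\top Z$ and put $D=Z-S$, so that $\|D\|_F^2\le2t$. By (a) and (b),

$$
\begin{aligned}
\|W\|_F^2-k&=2\langle\Sigma^{-1}S,D\rangle+\|DS^\dagger\|_F^2\\
&\le2\langle S,D\rangle+\|D\|_F^2-\|F\|_F^2+C\eta\sqrt L\,t .
\end{aligned}
$$

Here $2\langle S,D\rangle+\|D\|_F^2=\|Z\|_F^2-\|S\|_F^2$. Since $\log\max\{\sigma,1/3\}\le\sigma-1$, (15) yields

$$
2\operatorname{vol}(W)\le\|W\|_F^2-k-\|W-O\|_F^2\le-\Delta+C\eta\sqrt L\,t\le-cL^{-8}t .
$$

So Assumption 1 holds with $\mathcal E=\{e_je_t^\top\}$, $\lambda=0$ and $\gamma=cL^{-8}q^{-1/2}$. Since $q\le2sL^{24}$ and $\log p\le3L$, Theorem 1 completes the proof. ∎

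## C Proofs of Theorem 3 and Corollary 1

In this appendix $S$ is not rescaled. For rows, put $\langle x,y\rangle=q^{-1}\sum_tx_ty_t$ and $\|x\|_a^a=q^{-1}\sum_t|x_t|^a$. The tilt is that of $Z/\sqrt q$. The symbol $\Lambda\ge1$ denotes a quantity of the form $(2\beta)^C$.

Choose $\pi\in[1/2,2]^n$ with $\langle\pi,|s_i|\rangle=1$ for all $i$, where $|s_i|$ is taken entrywise. Define the mass of a row by $r(z)=\langle\pi,|z|\rangle$. The rows of any $Z\in\mathcal C$ have total mass at most $k$. Decompose a row as $z=\sum_iw_is_i+f$, with $f$ orthogonal to every $s_i$.

**Lemma 5.** *Fix an absolute constant $\varepsilon\le1/10$, and let $C_1$ be large enough. For every row $z$ and every $i$,*

$$r(z)\ge|w_i|+\tfrac14\|z-w_is_i\|_1-3\|f\mathbf 1_{T_i}\|_1 . \tag{16}$$

*Moreover,*

$$(1-2\varepsilon)|w|^2\le(\|w\|_\infty+\varepsilon|w|)\big(r(z)+\Lambda\|f\|_2\big), \tag{17}$$

*and consequently*

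$$|w|\le(1+4\varepsilon)\big(r(z)+\Lambda\|f\|_2\big). \tag{18}$$

*Proof.* Put $y=z-w_is_i$, and let $w_{-i}$ be its coefficient vector. For a sign pattern $\sigma$ supported on $T_i$, the numbers $\langle\sigma,s_l\rangle$ with $l\ne i$ have magnitude at most $\beta\omega$ and absolute sum at most $2s$. Hence

$$\|(y-f)\mathbf 1_{T_i}\|_1\le\sqrt{2\beta\omega s}\,|w_{-i}|. \tag{19}$$

Columns of $S$ have Euclidean norm at most $\sqrt{\beta s}$, so item 3 of Assumption 4 gives $|w_{-i}|\le2\sqrt{\beta s}\,\|y\|_1$. Thus $\|y\mathbf 1_{T_i}\|_1\le\|f\mathbf 1_{T_i}\|_1+\|y\|_1/10$. Substituting this into

$$r(z)\ge|w_i|+\tfrac12\|y\|_1-\tfrac52\|y\mathbf 1_{T_i}\|_1$$

proves (16).

For (17), scale so that $|w|=1$. Put $b=c\varepsilon$, $a=(b/\beta)^2$ and $J=\{i:|w_i|>a\}$, so that $|J|\le a^{-2}$. For each $i\in J$, integrate $\pi|z|$ over the part of $T_i$ outside the other supports indexed by $J$. These parts are disjoint, so (19) gives

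$$
\sum_{i\in J}|w_i|\le r(z)+2\beta|J|^2\omega+2|J|\sqrt{2\beta\omega s}+3|J|\|f\|_2\le r(z)+\varepsilon+\Lambda\|f\|_2. \tag{20}
$$

Let $x=\sum_{i\notin J}w_is_i$. At sample $t$, let $I$ be the set of active indices outside $J$. Separating the largest $|w_i|$ with $i\in I$ gives

$$x_t^4\le8\beta^4\Big(\sum_{i\in I}w_i^4+s^2\sum_{i\ne l\in I}w_i^2w_l^2\Big).$$

Therefore $\|x\|_4^4\le8\beta^4(2a^2+s^2\omega)\le25b^4$.

The row $z'=x+f$ has $\|z'\|_1\le2r(z)+2\sum_{i\in J}|w_i|$. Splitting the samples according to whether $|x_t|\le b$,

$$\|x\|_2^2=\langle z',x\rangle\le b\|z'\|_1+5b(\|x\|_2+\|f\|_2).$$

Together with (20) and item 3, this yields

$$\sum_{i\notin J}w_i^2\le2\|x\|_2^2\le\varepsilon\big(1+r(z)+\Lambda\|f\|_2\big).$$

Adding $\|w\|_\infty$ times (20) proves (17). Inequality (18) follows from $\|w\|_\infty\le|w|$. ∎

**Proof of Theorem 3.** *Step 1: rescaling the rows.* Let $Z\in\mathcal C$ have rows $z_j$ of masses $r_j$, and put $\tau=\operatorname{tilt}(Z/\sqrt q)$. Let $R_j=\max\{r_j,1\}$ and $Y=\operatorname{Diag}(1/R_j)$. Bars will denote quantities for $YZ$, so $\bar r_j=\min\{r_j,1\}$ and $\bar W=YZS^\dagger$.

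The absolute row sums of $YZ$ are at most $2q$, and its absolute column sums are at most $s$. Hence $\|YZ\|^2\le2qs$ and $\|Y(I+ZZ^\top/q)^{1/2}\|^2\le3s$. It follows that

$$\|YZP_S^\perp/\sqrt q\|_*\le\sqrt{3s}\,\tau,\qquad\sum_j\|\bar f_j\|_2^2\le3s\tau. \tag{21}$$

Put $\mathcal D=\sum_i(1-\sigma_i(\bar W)^2)_+^2$. Horn's inequality for products of singular values gives $\operatorname{vol}(ZS^\dagger)\le\operatorname{vol}(\bar W)+\sum_j\log R_j$. We also have $\log\max\{\sigma,1/3\}\le\sigma-1-(1-\sigma^2)_+^2/11$ and $\|\bar W\|_*\le\sum_j|\bar w_j|$. Therefore

$$
\operatorname{vol}(ZS^\dagger)\le\sum_j(|\bar w_j|-\bar r_j)-\Big(k-\sum_jr_j\Big)-\sum_j(R_j-1-\log R_j)-\frac{\mathcal D}{11}. \tag{22}
$$

*Step 2: classifying the rows.* Set $c_1=10^{-3}$, and take $\varepsilon$ sufficiently small compared with $c_1^2$. Call row $j$ *noisy* if $\Lambda\|\bar f_j\|_2>\varepsilon$. By (18) and (21), the sum of $1+|\bar w_j|$ over the noisy rows is at most $(2\beta)^Cs\tau$.

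Every other row has $|\bar w_j|\le\bar r_j+6\varepsilon$. Call such a row *aligned with $i$* if $|\bar w_{ji}|\ge1-c_1$. If it is aligned with no index, (17) gives $|\bar w_j|^2\le1-c_1/2$. If rows $j$ and $l$ are aligned with the same index, then $|\bar w_j\pm\bar w_l|^2/2\le1/2$ for one choice of sign.

For each index that has an aligned row, declare one such row *matched*. By convexity, $\mathcal D\ge\sum_y(1-|\bar W^\top y|^2)_+^2$ for any orthonormal family of vectors $y$. Use the vectors $e_j$ for the nonaligned rows and $(e_j\pm e_l)/\sqrt2$ for disjoint pairs of rows aligned with the same index. This shows that $\mathcal D$ is at least $c_1^2/4$ times the number of rows that are neither noisy nor matched. So the last term of (22) outweighs their contributions of $6\varepsilon$ each.

For a row $j$ matched to $i$, put $\bar y_j=\bar z_j-\bar w_{ji}s_i$. By (16), $\|\bar y_j\|_1\le5c_1$. Applying (18) to $\bar y_j$ gives

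$$|\bar w_j|\le|\bar w_{ji}|+\big(3\|\bar y_j\|_1+2\Lambda\|\bar f_j\|_2\big)^2 .$$

Using (16) once more,

$$|\bar w_j|-\bar r_j\le-\tfrac18\|\bar y_j\|_1+3\|\bar f_j\mathbf 1_{T_i}\|_1+8\Lambda^2\|\bar f_j\|_2^2 .$$

Matched rows have distinct indices. So the matrix with rows $\operatorname{sign}(\bar f_j)\mathbf 1_{T_i}/\sqrt q$ has operator norm at most $\sqrt{2s}$. By (21) and trace duality, the terms $\|\bar f_j\mathbf 1_{T_i}\|_1$ sum to at most $3s\tau$. Altogether,

$$\operatorname{vol}(ZS^\dagger)\le(2\beta)^Cs\tau-c\Delta, \tag{23}$$

where

$$\Delta=\sum_{j\text{ matched}}\|\bar y_j\|_1+\#\{\text{unmatched rows}\}+\sum_j(R_j-1-\log R_j)+\Big(k-\sum_jr_j\Big).$$

*Step 3: bounding the distance.* Extend the matching to a signed permutation $g$, and replace $Z$ by $g^\top Z$. Write $z_j=(1+\delta_j)s_j+y_j$. Take $\delta_j=w_{jj}-1\ge-1$ for matched rows with $R_j\le2$, and $\delta_j=0$ otherwise. The definition of $\Delta$ gives $\sum_j\|y_j\|_1\le C\Delta$.

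The column constraints imply $\sum_j\delta_j|s_j|\le\sum_j|y_j|$ at every sample. Integrate this against the weights that item 4 supplies for $\mathbf 1+q^{-1/2}\operatorname{sign}\delta$. We obtain

$$\sum_j\delta_j+q^{-1/2}\sum_j|\delta_j|\le C\Delta .$$

On the other hand, $\sum_jr_j\le k+\sum_j\delta_j+2\sum_j\|y_j\|_1$, so $\sum_j\delta_j\ge-C\Delta$. Hence $\sum_j|\delta_j|\le C\sqrt q\,\Delta$.

Let $\mathcal E$ consist of the matrices $e_je_t^\top$ and $e_js_j^\top/\sqrt{2\beta q}$, all of which have Frobenius norm at most $1$. Then

$$\|(Z-S)/\sqrt q\|_{\mathcal E}\le\sqrt{2\beta}\sum_j|\delta_j|+\sqrt q\sum_j\|y_j\|_1\le C\sqrt{\beta q}\,\Delta .$$

With (23), this proves the theorem. ∎

**Proof of Corollary 1.** Here $q$ is of order $(2\beta)^{C_2}s^2L$, and the range of $m$ ensures $k\ge4s/\omega$. Item 1 of Assumption 4 holds by construction, and item 2 follows from Chernoff bounds.

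For either sign model, exchangeability gives $\mathbb ESS^\top\succeq(3q/4)I$. Columns have squared norm at most $\beta s$, so (F4) gives item 3.

For item 4, let $x$ be the entrywise absolute value of one column. Fix $w\in\mathbb R^k$ and let $\bar w$ be the mean of its entries. Moving a uniformly chosen weight to a uniformly chosen vacant position preserves the law of $x$. The moved weight has mean $1$ and is independent of the two positions. Thus

$$2\,\mathbb E|w^\top x|\ge\frac1k\sum_i|w_i-\bar w|,\qquad\mathbb E|w^\top x|\ge s|\bar w| .$$

It follows that $\mathbb E\big\|\sum_iw_i|s_i|\big\|_1\ge(3s)^{-1}\sum_i|w_i|$.

By symmetrization, the contraction principle and (F3), the deviation from this expectation is at most $C\beta\sqrt{L/q}\sum_i|w_i|$, uniformly in $w$ and with probability $1-O(1/k)$. Hence

$$\Big\|\sum_iw_i|s_i|\Big\|_1\ge\frac1{6s}\sum_i|w_i|\quad\text{for all }w .$$

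By separation, every vector with entries of magnitude at most $1/(12s)$ equals $(\langle u,|s_i|\rangle)_i$ for some $u\in[-1/2,1/2]^n$. Bernstein's inequality gives $\big|\|s_i\|_1-1\big|\le C\beta\sqrt{L/q}$ for all $i$. Apply the representation to the vector $(y_i-\|s_i\|_1)_i$ and take $\pi=\mathbf 1+u$. This proves item 4.

Theorem 3 now gives $(1+\lambda)^2/\gamma^2\le(2\beta)^Cs^4L$, and Theorem 1 applies. ∎
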